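\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lex}{\mathbb{L}^{\mathrm{ex}}_N}
\newcommand{\Lco}{\tilde{\mathbb{L}}_N}
\newcommand{\Lest}{\hat{\mathbb{L}}_N}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\FT}{\mathcal{F}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Exact posterior sampling for stable L\'evy driven stochastic differential equations with high-frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}
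\maketitle

\begin{abstract}
We study Bayesian inference for a $d$-dimensional stochastic differential equation (SDE) with state-dependent drift and scale, driven by an isotropic stable L\'evy process of unknown index $\beta\in(1,2)$ and observed $N$ times on a fixed interval. The likelihood is intractable and is usually replaced by a quasi-likelihood. We prove that the true posterior can be sampled exactly. If the coefficients are smooth in the parameter then, after $O(N^{1+\varepsilon})$ operations of preprocessing, each independent draw has expected cost $O(1)$. The bounds hold uniformly over bounded data sets and need neither identifiability nor correct specification. The main step is an explicit correction of the Euler density, together with an unbiased estimator of the transition density which almost surely lies within a factor $1+O(1/N)$ of the corrected density. In particular, the true likelihood agrees with an explicit function up to a factor that stays bounded as $N\to\infty$.
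\end{abstract}

\section{Introduction}

SDEs driven by a stable L\'evy process are a standard model for heavy-tailed dynamics. When the scale coefficient depends on the state, their transition density is unknown, and inference from high-frequency data is based on the Euler quasi-likelihood \cite{masuda}. Jasra, Kamatani and Masuda \cite{jkm} developed the Bayesian version of this approach. They proved a Bernstein-von Mises theorem for the quasi-posterior and gave a Markov chain Monte Carlo (MCMC) algorithm for it whose acceptance rate does not degenerate as the number $N$ of observations grows. Each iteration refreshes $N$ latent variables, and the stable index is fixed beforehand.

The reason given in \cite{jkm} for leaving the true posterior is that no non-negative unbiased estimator of the transition density is available. We construct such an estimator, and show that it is accurate enough to make exact inference stable in the high-frequency limit. The second point is a separate difficulty. If each of the $N$ factors of the likelihood is known only within a constant ratio, then exact methods based on rejection typically have a cost exponential in $N$. The divide-and-conquer method of \cite{sg} reduces this to a polynomial cost per MCMC iteration.

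Exact likelihood-based inference is well developed for diffusions \cite{bprf,sermaidis} and for jump-diffusions with finitely many jumps \cite{glr}. It rests on the Lamperti transform and Girsanov's formula, and neither reduces the present equation to its driving noise. Randomized parametrix expansions \cite{bk} give unbiased estimators that may be negative, and negativity cannot be removed in general \cite{jt}. Blanchet, Jin and Liu \cite{bjl} recently turned such expansions into bounded non-negative density estimators for multivariate Brownian diffusions, in order to simulate paths and bridges. For partially observed L\'evy driven SDEs, \cite{rj} removes the discretization bias from estimates of posterior expectations, without producing posterior samples.

On the analytic side, the parametrix method compares the transition density with a frozen stable kernel \cite{kolokoltsov,km,cz,kk}. Cl\'ement \cite{clement} bounds the total variation distance between the laws of the observations and of the Euler scheme by $O(N^{1/2-1/\beta})$, for $d=1$, $\beta>1$, a state-dependent scale and bounded jumps. To control a product of $N$ densities at every parameter value one needs a uniform relative error $O(1/N)$ in each factor. We know of no earlier estimate of this order, and it is false for the Euler density (Section \ref{sec:euler}). Our contributions are the following.
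\begin{itemize}
\item We give an explicit kernel $q_h$ and an unbiased estimator $\hat p$ of the transition density at step $h$, of bounded expected cost, such that $|\hat p/q_h-1|\le Ch$ almost surely. The bound holds on and off the diagonal, in any dimension, and allows a drift of linear growth (Theorem \ref{thm:density}).
\item We give an algorithm that returns independent draws from the true posterior of the drift, the scale and the index. It takes $O(N^{1+\varepsilon})$ operations to set up, and then $O(1)$ expected operations per draw (Theorem \ref{thm:main}).
\end{itemize}
The algorithm borrows two devices from large-data methods for tractable likelihoods: polynomial summaries of the data \cite{hab}, and subsampling of a factorized acceptance probability with Taylor control variates \cite{cornish}. The latter article obtains a cost $O(1)$ per MCMC step when the posterior concentrates around a mode. We make no assumption on the shape of the posterior.

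Section \ref{sec:model} introduces the model and states the likelihood approximation. Section \ref{sec:theory} describes the sampler and states the main result. Section \ref{sec:ex} treats examples and the limits of our results. The longer proofs are collected in the appendix.

\section{Stable-L\'evy SDEs, Likelihood and Posterior}\label{sec:model}

\subsection{Setup}

Let $X$ be the solution in $\R^d$ of
\begin{equation}\label{eq:sde}
\dif X_t=a(X_t,\alpha)\dif t+c(X_{t-},\gamma)\dif J_t,\qquad \E(e^{i\xi\cdot J_1})=e^{-|\xi|^\beta},
\end{equation}
where $J$ is a L\'evy process and $c$ takes values in the invertible $d\times d$ matrices. The parameter $\theta=(\alpha,\gamma,\beta)$ ranges over a compact box $\Theta\subset\R^D$, with $\beta\in[\beta_-,\beta_+]\subset(1,2)$. If $\beta$ is known, it is left out of $\theta$. We observe $X^N=\{X_{nh};n=0,\dots,N\}$, where $h=T/N$ and $T$ is fixed.

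\begin{assumption}[Regularity in the state]\label{A1}
The coefficients are jointly continuous, $a(\cdot,\alpha)\in\mathcal C^1$, $c(\cdot,\gamma)\in\mathcal C^2$, and
\[
\sup_{x,\theta}\big\{|a(0,\alpha)|+|\partial_xa|+|c|+|c^{-1}|+|\partial_xc|+|\partial_x^2c|\big\}<\infty .
\]
\end{assumption}

\begin{assumption}[Regularity in the parameter]\label{A2}
For some $k\ge1$, the functions $a$, $c$ and $\partial_xc$ are of class $\mathcal C^k$ in $\theta$, with derivatives bounded on compact subsets of $\R^d\times\Theta$.
\end{assumption}

\begin{assumption}[Prior]\label{A3}
The prior has a density with $0<\pi_-\le\pi(\theta)\le\pi_+$ on $\Theta$.
\end{assumption}

Cost is counted in the real-number model. One operation is any of the following: an arithmetic operation, comparison, integer part or memory access; a uniform random number; the real roots of a univariate polynomial of bounded degree; a value of $\pi$, $a$, $c$ or a derivative named in the assumptions; a value of an elementary function or the Gamma function; a value of one of the special functions $\phi_\beta,\chi_\beta^{lmr}$ defined below, or of a derivative of order at most $k$. Thus, unlike \cite{jkm}, we allow the stable density to be evaluated. No integral involving $a$ or $c$ is assumed to be computable. The bounds in the assumptions, and the constants derived from them, are known to the algorithms.

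We put $\br{x}=1+|x|$. The relations $\lesssim$ and $\asymp$ hide constants that may depend on $d,k,\Theta$, on the bounds in the assumptions, and on fixed quantities such as a radius $R$. They never depend on $N$, on $\theta$, or on the time and space variables.

\subsection{Posterior and corrected quasi-likelihood}

Let $p^\theta_t(x,y)$ be the transition density of \eqref{eq:sde}, in the version specified by Theorem \ref{thm:density}. The true likelihood, given $X_0$, and the true posterior are
\[
\Lex(\theta|X^N)=\prod_{n=1}^Np^\theta_h(X_{(n-1)h},X_{nh}),\qquad
\Pi^{\mathrm{ex}}_N(\dif\theta|X^N)\propto\Lex(\theta|X^N)\pi(\theta)\dif\theta .
\]
Write $\FT f(\xi)=\int e^{i\xi\cdot z}f(z)\dif z$. Let $\phi_\beta$ be the density of $J_1$, and define real odd functions $\chi_\beta^{lmr}$, $1\le l,m,r\le d$, by
\[
\FT\chi_\beta^{lmr}(\xi)=-\frac i2\beta^2\,\xi_l\xi_m\xi_r|\xi|^{2\beta-4}e^{-|\xi|^\beta}.
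\]
With $c=c(x,\gamma)$ and $\epsilon=t^{-1/\beta}c^{-1}\{y-x-ta(x,\alpha)\}$, the corrected kernel is
\begin{equation}\label{eq:q}
q^\theta_t(x,y)=\frac{1}{t^{d/\beta}|\det c|}\bigg\{\phi_\beta(\epsilon)+t^{1/\beta}\sum_{j,l,m,r}(c^{-1}\partial_{x_j}c)_{lm}\,c_{jr}\,\chi^{lmr}_\beta(\epsilon)\bigg\}.
\end{equation}
The corrected quasi-likelihood is $\Lco(\theta|X^N)=\prod_nq^\theta_h(X_{(n-1)h},X_{nh})$. Dropping the sum in \eqref{eq:q} gives the Euler quasi-likelihood $\mathbb L_N$ of \cite{masuda,jkm}. When $d=1$ and $c>0$, no new special function is needed: a Fourier transform shows that $\chi_\beta^{111}=-\zeta_\beta\phi_\beta/2$, and so
\begin{equation}\label{eq:q1}
q^\theta_t(x,y)=\frac{\phi_\beta(\epsilon)}{c\,t^{1/\beta}}\Big\{1-\frac12t^{1/\beta}\,\partial_xc\;\zeta_\beta(\epsilon)\Big\},\qquad
\zeta_\beta(u):=u\Big(1+\beta+u\frac{\phi_\beta'(u)}{\phi_\beta(u)}\Big).
\end{equation}
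At $\beta=2$ this would be the familiar cubic Hermite term in expansions of diffusion densities \cite{as}. For $1<\beta<2$ the function $\zeta_\beta$ is bounded, and this makes a uniform relative error possible.

\subsection{A bounded unbiased estimator of the likelihood}

\begin{theorem}\label{thm:density}
Let Assumption \ref{A1} hold and let $R>0$. There are $C_0<\infty$ and $0<h_0\le1/(2C_0)$ with the following property. For $\theta\in\Theta$, $h\le h_0$ and $|x|\le R$, the law of $X_h$ given $X_0=x$ has a density $p^\theta_h(x,\cdot)$ that is continuous on $\{|y|\le R\}$. For $|y|\le R$ we have $q_h^\theta(x,y)>0$, and one can simulate, at expected cost at most $C_0$, a random variable $\hat p$ such that
\begin{equation}\label{eq:density}
\E(\hat p)=p^\theta_h(x,y),\qquad \bigg|\frac{\hat p}{q^\theta_h(x,y)}-1\bigg|\le C_0h\quad\text{a.s.}
\end{equation}
In particular $|p^\theta_h(x,y)/q^\theta_h(x,y)-1|\le C_0h$.
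\end{theorem}

Appendices \ref{app:kernel} and \ref{app:density} contain the proof. Let $\hat p_n(\theta)$, $n=1,\dots,N$, be independent estimators of this kind for the $N$ observed transitions, and let $\Lest$ be their product.

\begin{corollary}\label{cor:lik}
Under Assumption \ref{A1}, let $h\le h_0$ and $\max_n|X_{nh}|\le R$. For every $\theta$, given the data, $\Lest$ is a positive unbiased estimator of $\Lex$, and
\[
\big|\log(\Lex/\Lco)\big|\le2C_0T,\qquad \big|\log(\Lest/\Lco)\big|\le 2C_0T,\qquad
\mathrm{Var}\big(\Lest/\Lex\big)\le e^{4C_0^2Th}-1 .
\]
\end{corollary}

\begin{proof}
Use $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, and note that each factor has relative variance at most $(2C_0h)^2$.
\end{proof}

Hence a pseudo-marginal algorithm \cite{ar} with one estimator per observation targets the true posterior, and its noise vanishes as $N\to\infty$. Since $C_0$ does not depend on $T$, the noise also vanishes for bounded data on a growing interval, provided $Nh^2\to0$.

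\section{Large sample cost of exact posterior sampling}\label{sec:theory}

We first describe a sampler for a general target that is a product of $N$ factors, each of which has an estimator as in \eqref{eq:density}. We then apply it to $\Pi_N^{\mathrm{ex}}$.

\subsection{A general sampler}

\subsubsection{Two subroutines}

A \emph{coin} is a $\{0,1\}$-valued random variable. The first lemma is the usual thinning of a factorized acceptance probability; see \cite{cornish} for its history.

\begin{lemma}\label{lem:coin}
Let $0<\eta\le1/2$. Suppose that one can simulate variables $U_1,\dots,U_N$ with $|U_n|\le\eta$, each at expected cost $O(1)$. Then one can simulate, at expected cost $O(1+N\eta)$, a coin with mean
\[
\prod_{n=1}^N\frac{1+\E(U_n)}{1+\eta}\ \ge\ e^{-3N\eta}.
\]
\end{lemma}

\begin{proof}
Mark each index independently with probability $2\eta/(1+\eta)$, by generating the geometric gaps between marks. For each marked $n$, draw $U_n$ and issue a veto with probability $(\eta-U_n)/(2\eta)$. Return $1$ if there is no veto. Index $n$ issues no veto with probability $(1+\E U_n)/(1+\eta)\ge(1-\eta)/(1+\eta)\ge e^{-3\eta}$, and the expected number of marks is at most $2N\eta$.
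\end{proof}

Taking $1+U_n=\hat p_n/q_h^\theta(X_{(n-1)h},X_{nh})$ gives a coin of bounded cost whose mean is proportional to $\Lex/\Lco$ and at least $e^{-3C_0T}$. Draws from the density proportional to $\Lco\pi$ therefore become draws from the true posterior when those with outcome $0$ are discarded.

The second subroutine provides proposals without any knowledge of the shape of the target. A set is semi-algebraic of complexity at most $m$ if it is a Boolean combination of at most $m$ polynomial inequalities of degree at most $m$. A routine has \emph{sub-density} $f$ if it returns a point of a Borel set $B$ with probability $\int_Bf$, and otherwise reports failure.

\begin{definition}
A function $f:[0,1]^D\to[0,1]$ is $m$-tame if, in at most $m$ operations, one can evaluate $f$ at a given point, and one can compute, for a given $r$, a semi-algebraic description of $\{f>r\}$ of complexity at most $m$.
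\end{definition}

\begin{lemma}\label{lem:tame}
Let $f$ be $m$-tame and let $\lambda\ge1$ be an integer. In $O(\lambda^D)$ operations one can compute a number $0<Z\le3^D(\int f+2^{-\lambda})$ and set up a routine of cost $O(1)$ with sub-density $f/Z$. The constants depend only on $m$ and $D$.
\end{lemma}

The proof is in Appendix \ref{app:tame}.

\subsubsection{Algorithm and sufficient conditions}

Consider a target proportional to $\pi(\theta)\prod_{n=1}^Np_n(\theta)$ on $\Theta$, where the $p_n$ are positive measurable functions.

\begin{assumption}[Accuracy of the factors]\label{A4}
There are $\Lambda<\infty$, $\delta\in(0,1]$ and $\ell_1,\dots,\ell_N\in\mathcal C^k(\Theta)$ such that:
\begin{enumerate}
\item $|\partial_\theta^\mu\ell_n|\le\Lambda N^\delta$ for $1\le|\mu|\le k$, and $\ell_n$ and these derivatives can be evaluated at cost at most $\Lambda$;
\item for each $\theta$ and $n$ one can simulate, at expected cost at most $\Lambda$, a variable $\hat p_n(\theta)$ with mean $p_n(\theta)$ and $|e^{-\ell_n(\theta)}\hat p_n(\theta)-1|\le\Lambda/N$.
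\end{enumerate}
\end{assumption}

Cut each side of $\Theta$ into $\lceil N^{(1+\delta)/k}\rceil$ equal parts. For each of the resulting cells $Q$, let $S_{n,Q}$ be the Taylor polynomial of $\ell_n$ of degree $k-1$ at the centre of $Q$, and let $S_Q=\sum_nS_{n,Q}$. Taylor's formula gives $|\ell_n-S_{n,Q}|\lesssim1/N$ on $Q$. There is therefore a constant $C_1$ such that
\begin{equation}\label{eq:Un}
U_n(\theta):=e^{-S_{n,Q}(\theta)}\hat p_n(\theta)-1\quad\text{satisfies}\quad|U_n(\theta)|\le\eta:=C_1/N\qquad(\theta\in Q).
\end{equation}

\begin{algorithm}[ht]
\caption{Exact sampler for a product of $N$ estimated factors}\label{alg}
\smallskip
\textbf{Preprocessing.} For each cell $Q$, compute $S_Q$ and $S_Q^*=\max_QS_Q$. Identify $Q$ with $[0,1]^D$ and apply Lemma \ref{lem:tame} to $f_Q=\exp(S_Q-S_Q^*)$ with $\lambda=\lceil2D\log_2N\rceil$, obtaining $Z_Q$. Build an alias table \cite{walker} for the weights $Z_Qe^{S_Q^*}$.

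\smallskip
\textbf{One draw.} Repeat the following trial until all of its steps succeed.
\begin{enumerate}
\item Choose $Q$ from the alias table, and run its routine to get $\theta\in Q$.
\item Keep $\theta$ with probability $\pi(\theta)/\pi_+$.
\item Return $\theta$ if the coin of Lemma \ref{lem:coin} for the variables \eqref{eq:Un} equals $1$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:sampler}
Under Assumptions \ref{A3} and \ref{A4}, let $N\ge2\vee2C_1$. The preprocessing in Algorithm \ref{alg} takes $O(N^{1+(1+\delta)D/k})$ operations. A trial has expected cost $O(1)$ and sub-density $\pi\prod_np_n/\mathcal Z_N$, where the number $\mathcal Z_N$ is known after preprocessing. Its probability of success is bounded below by a positive constant. The constants depend only on $\Theta,k,\Lambda$ and $\pi_+/\pi_-$.
\end{proposition}

The proof is in Appendix \ref{app:sampler}.

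\subsection{Main result}

We return to \eqref{eq:sde}, and run Algorithm \ref{alg} with
\begin{equation}\label{eq:choice}
p_n(\theta)=p_h^\theta(X_{(n-1)h},X_{nh}),\qquad \ell_n(\theta)=\log q_h^\theta(X_{(n-1)h},X_{nh})
\end{equation}
and the estimators of Theorem \ref{thm:density}.

\begin{theorem}[Exact sampling from the true posterior]\label{thm:main}
Let Assumptions \ref{A1} to \ref{A3} hold, and let $T,R>0$ and $\varepsilon>D/k$. There are constants $C$, $N_0$ and $\delta$ such that, for every $N\ge N_0$ and every data set with $\max_n|X_{nh}|\le R$, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item Its preprocessing takes at most $CN^{1+\varepsilon}$ operations.
\item Its outputs are independent, each has law exactly $\Pi_N^{\mathrm{ex}}(\cdot|X^N)$, and each has expected cost at most $C$.
\item The variable $\mathcal Z_N1\{\text{a given trial succeeds}\}$ is an unbiased estimator of the marginal likelihood $\int\Lex(\theta|X^N)\pi(\theta)\dif\theta$, with relative variance at most $C$.
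\end{enumerate}
If Assumption \ref{A2} holds for all $k$, then $\varepsilon>0$ is arbitrary.
\end{theorem}

The proof is in Appendix \ref{app:main}. No randomness is assumed of the data. If they are sampled from any c\`adl\`ag path on $[0,T]$, generated by the model or not, one value of $R$ serves for all $N$. The posterior may be multimodal or concentrate near a curved set, and the algorithm needs no starting point, burn-in or rate matrix. Reading the data already takes $N$ operations, so the preprocessing is within a factor $N^\varepsilon$ of that minimum.

\section{Examples}\label{sec:ex}

\subsection{A mean-reverting model}

The numerical work in \cite{jkm} uses $d=1$, $a(x,\alpha)=\alpha_1(x-\alpha_2)$, $c(x,\gamma)=\exp(\gamma\cos x)$ and Gaussian priors, with $\beta=1.5$ for simulated data and the plug-in value $\beta=1.411$ for stock prices. Restrict these priors to a box, and give $\beta$ a uniform prior on $[\beta_-,\beta_+]$. Assumptions \ref{A1} to \ref{A3} then hold for every $k$, so Theorem \ref{thm:main} applies to the joint posterior of $(\alpha_1,\alpha_2,\gamma,\beta)$ with any $\varepsilon>0$.

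\subsection{The correction cannot be dropped}\label{sec:euler}

Let $d=1$ and $c>0$, and fix $\theta$ and $x_0$ with $\partial_xc(x_0,\gamma)\ne0$. The function $\zeta_\beta$ is odd, not identically zero, and bounded by Lemma \ref{lem:special}. Hence $\zeta_\beta(2u)\neq2\zeta_\beta(u)$ for some $u$. Let the data cycle through $x_0$, $x_0+su$, $x_0+2su$, where $s=c(x_0,\gamma)h^{1/\beta}$. The residuals $\epsilon$ then cycle through $u,u,-2u$, up to $o(1)$. By \eqref{eq:q1} and Corollary \ref{cor:lik},
\[
\log\frac{\Lex}{\mathbb L_N}=-\frac16\,Nh^{1/\beta}\,\partial_xc(x_0,\gamma)\{2\zeta_\beta(u)-\zeta_\beta(2u)+o(1)\},
\]
which is of order $N^{1-1/\beta}$ and changes sign with $u$. So Corollary \ref{cor:lik} fails in both directions for the Euler quasi-likelihood.

\subsection{Scope}

In two respects our assumptions are stronger than those of \cite{jkm}: we exclude $\beta=1$, and we ask for uniform bounds on $c$, $c^{-1}$, $\partial_x^2c$ and $1/\pi$. Theorem \ref{thm:main} concerns the dependence of the cost on $N$. Its constant is exponential in $T$, and Lemma \ref{lem:tame} uses quantifier elimination, which is expensive when $D$ is large. We have not implemented the algorithm. The pseudo-marginal method of Corollary \ref{cor:lik} and the discarding step after Lemma \ref{lem:coin} do not use Lemma \ref{lem:tame}.

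\appendix

\section{Estimates for the corrected kernel}\label{app:kernel}

In this appendix and the next we suppress $\theta$ and assume only Assumption \ref{A1}.

\subsection{Some properties of $\phi_\beta$ and $\chi_\beta$}

\begin{lemma}\label{lem:special}
Let $F_\beta$ be $\phi_\beta$ or one of the $\chi_\beta^{lmr}$. For each multi-index $\mu$, $j\ge1$ and $\delta\in(0,1)$, uniformly in $\beta\in[\beta_-,\beta_+]$,
\[
|\partial_z^\mu F_\beta(z)|\lesssim\br z^{-d-\beta-|\mu|},\qquad
|\partial_\beta^j\partial_z^\mu F_\beta(z)|\lesssim\br z^{\delta-d-\beta-|\mu|},\qquad
\phi_\beta(z)\gtrsim\br z^{-d-\beta}.
\]
\end{lemma}

\begin{proof}
Let $s>0$, and suppose that $|\partial^\nu H(\xi)|\lesssim|\xi|^{s-|\nu|}e^{-|\xi|/2}$ on $\R^d\setminus\{0\}$ for all $|\nu|\le m$, where $m\ge d+s+1$. Split $H$ by a smooth dyadic partition of unity. Integration by parts bounds the inverse Fourier transform of the piece at $|\xi|\asymp2^n$ by a constant times $2^{n(d+s)}(1+2^n|z|)^{-m}$. The sum over $n\in\mathbb Z$ is $\lesssim|z|^{-d-s}$. As $H$ is integrable, $|\FT^{-1}H(z)|\lesssim\br z^{-d-s}$.

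The functions $e^{-|\xi|^\beta}-e^{-|\xi|^2}$ and $\FT\chi_\beta^{lmr}$ satisfy the hypothesis with $s=\beta$; for the latter we use $2\beta-1\ge\beta$. The subtracted Gaussian contributes a Schwartz function. Multiplication by $\xi^\mu$ raises $s$ by $|\mu|$. Differentiation in $\beta$ produces powers of $\log|\xi|$, which are absorbed by lowering $s$ by $\delta$. This proves the upper bounds.

For the lower bound, write $J_1=\sqrt VW$ in law, with $W$ standard normal and $V$ an independent positive $\beta/2$-stable variable with density $f_\beta$. By the series expansion of $f_\beta$ \cite[Section 14]{sato}, $v^{1+\beta/2}f_\beta(v)$ is continuous and positive on $[\beta_-,\beta_+]\times[1,\infty]$. Hence $\phi_\beta(z)\gtrsim\br z^{-d}\,\mathbb P(\br z^2\le V\le2\br z^2)\gtrsim\br z^{-d-\beta}$.
\end{proof}

Let $G_t$ be the density of $J_t$, and put $\rho=\rho_t(z)=t^{1/\beta}+|z|$. By scaling,
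\begin{equation}\label{eq:G}
G_t(z)\asymp t\,\rho_t(z)^{-d-\beta}.
\end{equation}
Fix $x$, and put $x_t=x+ta(x)$ and $\psi(x,\xi)=|c(x)^\top\xi|^\beta$. Write the two terms of \eqref{eq:q} as
\[
q_t(x,y)=v_t(y-x_t),\qquad v_t=g_t+b_t,
\]
so that $g_t$ is the density of $c(x)J_t$. With $\xi'=c^\top\xi$ we have
\[
\nabla_x\psi\cdot\nabla_\xi\psi=\beta^2|\xi'|^{2\beta-4}\sum_{j,l,m,r}(c^{-1}\partial_{x_j}c)_{lm}c_{jr}\,\xi'_l\xi'_m\xi'_r ,
\]
and therefore
\begin{equation}\label{eq:FT}
\FT g_t=e^{-t\psi},\qquad \FT b_t=-\frac i2t^2(\nabla_x\psi\cdot\nabla_\xi\psi)e^{-t\psi}.
\end{equation}
Lemma \ref{lem:special} gives, uniformly in $x\in\R^d$ and for $j=0,1,2$,
\begin{equation}\label{eq:gb}
g_t\asymp G_t,\qquad|\nabla^jg_t|\lesssim\rho^{-j}G_t,\qquad|\nabla^jb_t|\lesssim t^{1/\beta}\rho^{-j}G_t .
\end{equation}
Choose $t_1\in(0,1]$ such that, for all $x$ and all $t\le t_1$,
\begin{equation}\label{eq:t1}
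|b_t|\le g_t/2,\qquad t|a(x)|\le\br x/4 .
\end{equation}
Since $b_t$ is odd, $q_t(x,\cdot)$ is a probability density for $t\le t_1$.

\subsection{The defect in the forward equation}

Write $\delta_wf(y)=f(y+w)+f(y-w)-2f(y)$, and let $A_{d,\beta}|w|^{-d-\beta}$ be the L\'evy density of $J$. The generator of \eqref{eq:sde} and its formal adjoint are
\begin{align*}
L\varphi(y)&=a(y)\cdot\nabla\varphi(y)+\frac12\int\delta_w\varphi(y)\,\kappa(y,w)\frac{\dif w}{|w|^{d+\beta}},\\
L^*f(y)&=-\dv(af)(y)+\frac12\int\delta_w[\kappa(\cdot,w)f](y)\frac{\dif w}{|w|^{d+\beta}},
\end{align*}
where $\kappa(y,w)=A_{d,\beta}|\det c(y)|^{-1}(|w|/|c(y)^{-1}w|)^{d+\beta}$. The function $\kappa$ and its first two derivatives in $y$ are bounded, and $\psi(x,\xi)=\int(1-\cos\xi\cdot w)\kappa(x,w)|w|^{-d-\beta}\dif w$. Define the defect
\[
\Phi_t(x,y)=(L^*_y-\partial_t)q_t(x,y).
\]
The next lemma is the central estimate: relative to $q_t$, the defect has no singularity at $t=0$.

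\begin{lemma}\label{lem:defect}
There is $K_0>0$ such that the following holds with $K(x)=K_0\br x$. For all $x,y\in\R^d$ and $0<t\le t_1$ one can simulate, at bounded cost, a variable $\hat\Phi_t(x,y)$ with mean $\Phi_t(x,y)$ and
\[
|\hat\Phi_t(x,y)|\le\tfrac12K(x)q_t(x,y)\quad\text{a.s.}
\]
Moreover $\int\Phi_t(x,y)\dif y=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: an identity.} We claim that
\begin{equation}\label{eq:vt}
\partial_tv_t=\frac12\int\delta_w\big[z\mapsto\kappa(x,w)v_t(z)+z\cdot\nabla_x\kappa(x,w)\,g_t(z)\big]\frac{\dif w}{|w|^{d+\beta}} .
\end{equation}
Since $\beta>1$, \eqref{eq:gb} shows that $v_t$ and $z_jg_t$ are bounded and integrable together with their derivatives up to order two. The right-hand side of \eqref{eq:vt} is thus continuous and integrable. As $\FT(z_jg_t)=it\,\partial_{\xi_j}\psi\,e^{-t\psi}$, its Fourier transform is
\[
-\psi\,\FT v_t-it(\nabla_x\psi\cdot\nabla_\xi\psi)e^{-t\psi},
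\]
which equals $\partial_t\FT v_t$ by \eqref{eq:FT}. This proves \eqref{eq:vt}. With $z=y-x_t$ we have $\partial_tq_t(x,y)=(\partial_tv_t)(z)-a(x)\cdot\nabla v_t(z)$, and so
\begin{equation}\label{eq:Phi}
\Phi_t(x,y)=-\dv_y\big[\{a(y)-a(x)\}v_t(y-x_t)\big]+\frac12\int\delta_wf_w(z)\frac{\dif w}{|w|^{d+\beta}},
\end{equation}
where
\[
f_w(z)=\{\kappa(x_t+z,w)-\kappa(x,w)\}v_t(z)-z\cdot\nabla_x\kappa(x,w)\,g_t(z).
\]
We have $|a(y)-a(x)|\lesssim|z|+t\br x\le\br x\rho$, because $t\le t^{1/\beta}$. Hence the divergence term in \eqref{eq:Phi} is at most a constant times $\br xG_t(z)$ in absolute value.

\emph{Step 2: bounds on $f_w$.} Omit $w$ from the notation and write $f=\kappa_1g_t+\kappa_2b_t+\kappa_3v_t$, where
\[
\kappa_2(z)=\kappa(x+z)-\kappa(x),\quad \kappa_1(z)=\kappa_2(z)-z\cdot\nabla\kappa(x),\quad \kappa_3(z)=\kappa(x_t+z)-\kappa(x+z).
\]
The gradients and Hessians of these three functions are bounded, and
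\[
|\kappa_1|\lesssim\rho^2\wedge\rho,\qquad|\nabla\kappa_1|+|\kappa_2|\lesssim\rho\wedge1,\qquad|\kappa_3|+|\nabla\kappa_3|\lesssim t\br x .
\]
By Leibniz' rule, \eqref{eq:gb} and $t\le t^{1/\beta}\le\rho\wedge1$, we get, uniformly in $w$,
\begin{equation}\label{eq:f}
|f_w|\lesssim\br x\{(\rho^2\wedge\rho)+t\}G_t,\qquad|\nabla f_w|\lesssim\br xG_t,\qquad|\nabla^2f_w|\lesssim\br x(1+t\rho^{-2})G_t .
\end{equation}

\emph{Step 3: an integrable majorant.} For $s>0$ put
\[
\omega_t(s)=(s^2\wedge s)+t\,(1\wedge t^{-2/\beta}s^2),\qquad n_t(s)=\omega_t(s)s^{-d-\beta}.
\]
The function $\omega_t$ is non-decreasing and $\omega_t(s)/s^2$ is non-increasing. Thus $\omega_t(2s)\le4\omega_t(s)$, and $n_t$ is non-increasing because $d+\beta>2$. The integral $\int n_t(|w|)\dif w$ does not depend on $t$, by scaling, and it is bounded for $\beta\in[\beta_-,\beta_+]$. The first bound in \eqref{eq:f} reads $|f_w|\lesssim\br x\omega_t(\rho)G_t$. We show that
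\begin{equation}\label{eq:major}
\frac{|\delta_wf_w(z)|}{|w|^{d+\beta}}\lesssim\br xG_t(z)\big\{n_t(|w|)+n_t(|w+z|)+n_t(|w-z|)\big\}.
\end{equation}
Suppose that $|w|\le\rho_t(z)/2$. On the segment from $z-w$ to $z+w$, the functions $\rho_t$ and $G_t$ are comparable to their values at $z$. The derivative bounds in \eqref{eq:f} give
\[
|\delta_wf_w(z)|\lesssim\br xG_t(z)\min\big\{|w|,\ |w|^2+t|w|^2\rho_t(z)^{-2}\big\}\le\br xG_t(z)\,\omega_t(|w|).
\]
Suppose that $|w|>\rho_t(z)/2$. Then $|f_w(z)|\lesssim\br xG_t(z)\omega_t(|w|)$. By \eqref{eq:G}, used at $z\pm w$ and at $z$,
\[
\frac{|f_w(z\pm w)|}{|w|^{d+\beta}}\lesssim\br x\,\frac{t\,n_t(\rho_t(z\pm w))}{\rho_t(z)^{d+\beta}}\lesssim\br xG_t(z)\,n_t(|z\pm w|).
\]
This proves \eqref{eq:major}.

\emph{Step 4: the estimator.} Let $m(w)$ be the probability density proportional to the braces in \eqref{eq:major}. It is a finite mixture of translates of radial densities which are piecewise powers, so it can be evaluated and sampled at bounded cost. Draw $W\sim m$, and define $\hat\Phi_t(x,y)$ by replacing the integral in \eqref{eq:Phi} with $\delta_Wf_W(z)|W|^{-d-\beta}/m(W)$. This variable is unbiased, and $|\hat\Phi_t(x,y)|\lesssim\br xG_t(z)\lesssim\br xq_t(x,y)$.

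Finally, both terms of \eqref{eq:Phi} integrate to zero in $y$. The first is the divergence of an integrable field with integrable derivatives. For the second, $\int\delta_wf_w(z)\dif z=0$ for each $w$, and \eqref{eq:major} justifies Fubini's theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:density}}\label{app:density}

\subsection{A renewal representation of the density}

As in the Poisson estimator of \cite{bprf}, we add a rate to make a signed expansion positive. For $t\le t_1$ put
\[
r_t(x,y)=q_t(x,y)+\frac{\Phi_t(x,y)}{K(x)},\qquad \hat r_t(x,y)=q_t(x,y)+\frac{\hat\Phi_t(x,y)}{K(x)} .
\]
By Lemma \ref{lem:defect}, $r_t(x,\cdot)$ is a probability density and $0\le\hat r_t\le\frac32q_t\le\frac94g_t(y-x_t)$. To sample from it, propose $y=x_t+c(x)J_t$ and accept with probability $4\hat r_t(x,y)/\{9g_t(y-x_t)\}$. This takes $9/4$ proposals on average.

Define a chain $(\tau_j,Y_j)$ with $(\tau_0,Y_0)=(0,x)$ as follows. Given the past, $\tau_{j+1}-\tau_j$ is exponential with rate $K(Y_j)$. If $\tau_{j+1}\le t_1$, draw $Y_{j+1}$ from $r_{\tau_{j+1}-\tau_j}(Y_j,\cdot)$. Otherwise stop, and set the later times to $\infty$. We call $\tau_1,\tau_2,\dots$ the renewal times. For $\tau_j\le s<\tau_{j+1}$ let $Y(s)=Y_j$ and $A(s)=s-\tau_j$. For a non-negative predictable $H$ that vanishes after $t_1\wedge\sup_j\tau_j$, the compensation formula reads
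\begin{equation}\label{eq:comp}
\E\sum_{j\ge1}H(\tau_j,Y_j)=\E\iint H(s,z)K(Y(s))\,r_{A(s)}(Y(s),z)\dif z\,\dif s .
\end{equation}

\begin{lemma}\label{lem:renewal}
For $0<t\le t_1$ we have $\E\br{Y(t)}\lesssim\br x$, and the expected number of renewals in $(0,t]$ is $\lesssim t\br x$. The function
\begin{equation}\label{eq:p}
p_t(x,y):=\E\big[q_{A(t)}(Y(t),y)\big]
\end{equation}
is a density of $X_t$ given $X_0=x$.
\end{lemma}

\begin{proof}
By \eqref{eq:comp}, Dynkin's formula holds for $(Y,A)$, stopped at $\tau_m$, with the generator
\[
\mathcal GF(z,s)=\partial_sF(z,s)+K(z)\Big\{\int r_s(z,y)F(y,0)\dif y-F(z,s)\Big\}.
\]
Since $\E|J_1|<\infty$, there is $C$ with $\int r_s(z,y)\br y\dif y\le(1+Cs)\br z+C$. For $F(z,s)=(1+Cs)\br z$ this gives $\mathcal GF\le C(1+K_0)F$. Gronwall's lemma yields $\E\br{Y(t\wedge\tau_m)}\lesssim\br x$, uniformly in $m$. By \eqref{eq:comp}, the expected number of renewals up to $t\wedge\tau_m$ is $\lesssim t\br x$. Letting $m\to\infty$ proves the first two claims, and shows that the chain does not explode.

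Next let $\varphi\in\mathcal C_c^\infty(\R^d)$, and put $F(z,s)=\int q_s(z,y)\varphi(y)\dif y$ and $F(z,0)=\varphi(z)$. This function is bounded and continuous in $s$. The definition of $\Phi$ gives, for $s>0$,
\[
\partial_sF(z,s)=\int q_s(z,y)L\varphi(y)\dif y-\int\Phi_s(z,y)\varphi(y)\dif y,
\]
which is $O(\br z)$. The jump part of $\mathcal GF$ equals $\int\Phi_s(z,y)\varphi(y)\dif y$. Hence
\[
\mathcal GF(z,s)=\int q_s(z,y)L\varphi(y)\dif y,
\]
an intertwining relation in the sense of \cite{rp}. Let $\mu_t(\dif y)=p_t(x,y)\dif y$. Dynkin's formula and bounded convergence give
\begin{equation}\label{eq:forward}
\mu_t(\varphi)=\varphi(x)+\int_0^t\mu_s(L\varphi)\dif s,\qquad t\le t_1 .
\end{equation}
Continue $\mu_t$ beyond $t_1$ by the semigroup of $X$, so that \eqref{eq:forward} holds for all $t$.

We now use the following result \cite[Proposition 4.9.19]{ek}. Suppose that an operator on $\mathcal C_0(\R^d)$ satisfies the positive maximum principle, that its domain is a dense algebra, and that its martingale problem is well posed. Then its forward equation has at most one probability-valued solution with a given initial law. Here $L$ maps $\mathcal C_c^\infty$ into $\mathcal C_0$, because $\kappa$ is bounded. Equation \eqref{eq:sde} has Lipschitz coefficients, so it has a solution that is unique in law, and every solution of the martingale problem is a weak solution of the SDE \cite{kurtz}. The result applies, and $\mu_t$ is the law of $X_t$.
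\end{proof}

\subsection{A bounded estimator}\label{app:bounded}

The random variable in \eqref{eq:p} is non-negative but unbounded. We replace it with a recursion of von Neumann--Ulam type controlled by a majorant; a recursive coin with a majorant is also used in \cite{bjl}. Near the data we use importance sampling. Far from the data, where the rate $K$ is large, we run the chain without weights.

Fix $y$ with $|y|\le R$, and put $u(t,z)=p_t(z,y)$, $B_1=\{|z|\le R+1\}$ and $B_2=\{|z|\le4R+8\}$. All times below lie in $(0,t_1]$. If $z\in B_2$ then $s|a(z)|\lesssim s^{1/\beta}$, so
\begin{equation}\label{eq:near}
K(z)\hat r_s(z,z')\lesssim q_s(z,z')\asymp G_s(z'-z)\qquad(z\in B_2,\ z'\in\R^d).
\end{equation}
If $z\notin B_2$ and $z'\in B_1$, then \eqref{eq:t1} gives $|z'-z-sa(z)|\ge\br z/2$. Thus $q_s(z,z')\lesssim s\br z^{-d-\beta}$, and
\begin{equation}\label{eq:far}
q_s(z,z')+K(z)\hat r_s(z,z')\lesssim s\qquad(z\notin B_2,\ z'\in B_1).
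\end{equation}
By \eqref{eq:G},
\begin{equation}\label{eq:Gt}
t\lesssim G_t(y-z)\quad(z\in B_2),\qquad G_t(y-z)\lesssim t\quad(z\notin B_1).
\end{equation}
We also need the 3P inequality (cf.\ \cite{bj}): for $0<s<t$,
\begin{equation}\label{eq:3P}
\frac{G_s(z'-z)G_{t-s}(y-z')}{G_s(z'-z)+G_{t-s}(y-z')}\lesssim G_t(y-z).
\end{equation}
Indeed $\rho_t(y-z)\le\rho_s(z'-z)+\rho_{t-s}(y-z')$, so by \eqref{eq:G} the smaller factor of the numerator is $\lesssim G_t(y-z)$.

\medskip\noindent\emph{One step of the recursion.} To each state $(t,z)$ we attach a random number $w_0\ge0$ and one or two random successor states $e_i$ with weights $w_i\ge0$.

(i) If $z\in B_2$, let $w_0=e^{-K(z)t}q_t(z,y)$. Draw $s$ uniformly from $(0,t)$ and then $z'$ from the density $\frac12\{G_s(\cdot-z)+G_{t-s}(y-\cdot)\}$. Put
\[
e_1=(t-s,z'),\qquad w_1=\frac{2t\,K(z)e^{-K(z)s}\,\hat r_s(z,z')}{G_s(z'-z)+G_{t-s}(y-z')}.
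\]

(ii) If $z\notin B_2$, run the chain from $z$ until $t\wedge\sigma$, where $\sigma$ is the first renewal time with $Y(\sigma)\in B_2$. Independently, draw $s$ uniformly from $(0,t)$ and then $z'$ from $G_{t-s}(y-\cdot)$. Put $w_0=1\{\sigma>t\}\,q_{A(t)}(Y(t),y)$ and
\begin{align*}
e_1&=(t-\sigma,Y(\sigma)),& w_1&=1\{\sigma<t,\ Y(\sigma)\notin B_1\},\\
e_2&=(t-s,z'),& w_2&=1\{s<\sigma,\ z'\in B_1\}\,\frac{t\,K(Y(s))\,\hat r_{A(s)}(Y(s),z')}{G_{t-s}(y-z')}.
\end{align*}
Successors of weight zero are ignored.

For $f\ge0$ define $\mathcal Tf(t,z)=\E[w_0+\sum_{i\ge1}w_if(e_i)]$. We claim that $u=\mathcal Tu$. In case (i) this is the decomposition of \eqref{eq:p} at the first renewal. In case (ii) the Markov property gives
\[
u(t,z)=\E(w_0)+\E[u(t-\sigma,Y(\sigma));\sigma<t].
\]
The part of the last expectation with $Y(\sigma)\notin B_1$ is $\E[w_1u(e_1)]$. The part with $Y(\sigma)\in B_1$ is $\E[w_2u(e_2)]$, by \eqref{eq:comp} with $H(s,z')=1\{s\le\sigma,s<t,z'\in B_1\}u(t-s,z')$. This proves the claim.

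Let $u_m$ be defined like $u$, with the expectation in \eqref{eq:p} restricted to $\{\tau_m>t\}$. Then $u_0=0$ and $u_m\uparrow u$. Passing to a successor uses at least one renewal, so the same decompositions give $u_m\le\mathcal Tu_{m-1}$. Since $\mathcal T$ is monotone, $u_m\le\mathcal T^m0\le u$, and therefore
\begin{equation}\label{eq:minimal}
\mathcal T^m0\uparrow u .
\end{equation}

\medskip\noindent\emph{The majorant.} Let $M(t,z)=M_1G_t(y-z)$ for $z\in B_2$ and $M(t,z)=M_2t$ for $z\notin B_2$. There is a constant $C$, independent of $M_1$ and $M_2$, for which the following bounds hold almost surely. In case (i), by \eqref{eq:near}, \eqref{eq:Gt} and \eqref{eq:3P},
\begin{equation}\label{eq:case1}
w_0\le CG_t(y-z),\qquad w_1M(e_1)\le Ct(M_1+M_2)G_t(y-z).
\end{equation}
In case (ii), by \eqref{eq:far} and \eqref{eq:Gt},
\[
w_0\le Ct,\qquad w_1M(e_1)\le CM_1t,\qquad w_2M(e_2)\le CM_1t^2 .
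\]
Take $M_1=2C$, then $M_2=C+2CM_1$, and then $h_0\le t_1$ with $Ch_0(M_1+M_2)\le M_1/2$. For $t\le h_0$ we obtain, in both cases,
\begin{equation}\label{eq:super}
w_0+\sum_{i\ge1}w_iM(e_i)\le M(t,z)\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{The coin.} Define a coin $\mathsf B(t,z)$ as follows. Generate $w_0$ and the pairs $(w_i,e_i)$. Return $1$ with probability $w_0/M(t,z)$, return a fresh coin $\mathsf B(e_i)$ with probability $w_iM(e_i)/M(t,z)$, and return $0$ otherwise. By \eqref{eq:super} these probabilities sum to at most one. By induction, the probability of returning $1$ within $m$ steps is $\mathcal T^m0(t,z)/M(t,z)$. So \eqref{eq:minimal} gives
\begin{equation}\label{eq:coinmean}
\mathbb P\{\mathsf B(t,z)=1\}=u(t,z)/M(t,z).
\end{equation}

From a state with $z\in B_2$ the recursion continues with probability at most $1/2$, by \eqref{eq:case1}. From a state with $z\notin B_2$ it can only move to $B_2$. Hence the expected number of steps of type (i) is at most two. Such a step has bounded cost, and its proposal satisfies $\E\br{z'}\lesssim1$ because $\beta>1$. It is followed by at most one consecutive step of type (ii), whose expected cost is $\lesssim\br{z'}$ by Lemma \ref{lem:renewal}. Thus $\mathsf B(t,z)$ terminates, and its expected cost is $\lesssim\br z$.

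Now let $|x|\le R$ and $h\le h_0$. Generate $(w_1,e_1)$ from the state $(h,x)$ as in (i), and put
\[
\hat p=e^{-K(x)h}q_h(x,y)+w_1M(e_1)\mathsf B(e_1).
\]
Its expected cost is bounded, and $\E(\hat p)=\mathcal Tu(h,x)=p_h(x,y)$ by \eqref{eq:coinmean}. By \eqref{eq:case1} and \eqref{eq:near}, $0\le w_1M(e_1)\lesssim hq_h(x,y)$. Also $0\le1-e^{-K(x)h}\lesssim h$. This proves \eqref{eq:density} for some $C_0$, and we decrease $h_0$ so that $C_0h_0\le1/2$.

\subsection{Continuity}

Let $|x|,|y|\le R$ and $0<\delta<t/2$. The part of \eqref{eq:p} on $\{A(t)>\delta\}$ is continuous in $y$, by bounded convergence. By \eqref{eq:comp}, the remaining part is at most
\begin{equation}\label{eq:rest}
\int_{t-\delta}^t\int\Gamma_s(z)q_{t-s}(z,y)\dif z\,\dif s,\qquad\Gamma_s(z):=\E\big[K(Y(s))r_{A(s)}(Y(s),z)\big].
\end{equation}
Apply Section \ref{app:bounded} also with $4R+8$ in place of $R$, decreasing $h_0$ if necessary, and let $t\le h_0$. For $z\in B_2$, the resulting versions of \eqref{eq:near}, \eqref{eq:far} and \eqref{eq:coinmean} give $\Gamma_s(z)\lesssim p_s(x,z)+1\lesssim s^{-d/\beta}$. Moreover $\int\Gamma_s=\E K(Y(s))\lesssim1$. Split the inner integral in \eqref{eq:rest} at $B_2$, and use \eqref{eq:near} inside and \eqref{eq:far} outside. It follows that \eqref{eq:rest} is $\lesssim\delta t^{-d/\beta}$. Hence $p_t(x,\cdot)$ is a uniform limit of continuous functions on $\{|y|\le R\}$. This completes the proof of Theorem \ref{thm:density}.\qed

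\section{Proofs for the posterior sampler}

We use the Tarski--Seidenberg theorem \cite{bpr}: a first-order formula in polynomial inequalities over $\R$ is equivalent to one without quantifiers. We apply it to finitely many formats of formulas, with the coefficients of the polynomials treated as free variables. Consequently, a set defined by a formula of bounded length and degree has a semi-algebraic description of bounded complexity, computable from the coefficients in a bounded number of operations.

\subsection{Proof of Lemma \ref{lem:tame}}\label{app:tame}

We use induction on $D$. If $D=0$, then $f$ is a number; take $Z=f+2^{-\lambda}$ and let the routine succeed with probability $f/Z$.

Let $D\ge1$. Partition the cube into the sets
\[
E_j=\{2^{-j-1}<f\le2^{-j}\}\quad(0\le j<\lambda),\qquad E_\lambda=\{f\le2^{-\lambda}\}.
\]
For $\vartheta\in[0,1]^{D-1}$ let $f_j(\vartheta)$ be the length of the fibre $\{s:(\vartheta,s)\in E_j\}$. The fibre is a union of a bounded number of intervals, whose endpoints are $0$, $1$ or roots of univariate polynomials of bounded degree. So at bounded cost we can evaluate $f_j(\vartheta)$ and, if it is positive, draw uniformly from the fibre. The inequality $f_j(\vartheta)>r$ says that the fibre contains a bounded number of disjoint open intervals of total length greater than $r$. This is a first-order formula of bounded length. Hence $f_j$ is $m'$-tame, with $m'$ depending only on $m$ and $D$.

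By induction we obtain numbers $Z_j\le3^{D-1}(|E_j|+2^{-\lambda})$ and routines with sub-densities $f_j/Z_j$, at total cost $O(\lambda^D)$. Put $Z=\sum_j2^{-j}Z_j$. Since $\sum_j2^{-j}|E_j|\le2\int f+2^{-\lambda}$,
\[
Z\le3^{D-1}\Big(2\int f+3\cdot2^{-\lambda}\Big)\le3^D\Big(\int f+2^{-\lambda}\Big).
\]
The new routine chooses $j$ with probability $2^{-j}Z_j/Z$ from an alias table, which takes $O(\lambda)$ operations to build and $O(1)$ to use. It then runs routine $j$. If this returns $\vartheta$, it draws $s$ uniformly from the fibre, and returns $(\vartheta,s)$ with probability $2^jf(\vartheta,s)$. On $E_j$ its sub-density is
\[
\frac{2^{-j}Z_j}{Z}\cdot\frac{f_j(\vartheta)}{Z_j}\cdot\frac1{f_j(\vartheta)}\cdot2^jf(\vartheta,s)=\frac{f(\vartheta,s)}Z
\]
almost everywhere, as required.\qed

\subsection{Proof of Proposition \ref{prop:sampler}}\label{app:sampler}

There are $O(N^{(1+\delta)D/k})$ cells. For each of them, the coefficients of $S_Q$ are found in $O(N)$ operations. The maximum $S_Q^*$ is the endpoint of the half-line $\{r:\exists\,\theta\in Q,\ S_Q(\theta)\ge r\}$, so it is found in $O(1)$ operations. The function $f_Q$ is tame with a bounded constant, because its level sets are those of $S_Q$. Lemma \ref{lem:tame} thus costs $O(\log^DN)=O(N)$ per cell. This proves the bound on preprocessing.

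The polynomial $S_Q$ has Lipschitz constant $O(N^2)$ in the unit-cube coordinates of $Q$. So $f_Q\ge e^{-1}$ on a subcube of side $\gtrsim N^{-2}$ that contains a maximizer, and $\int f_Q\gtrsim N^{-2D}\ge2^{-\lambda}$. Therefore $Z_Q\lesssim\int f_Q$.

Let $|Q|$ be the common volume of the cells, and put $\mathcal Z'=|Q|\sum_QZ_Qe^{S_Q^*}$. On each cell, Step 1 has sub-density $e^{S_Q(\theta)}/\mathcal Z'$. Its probability of success is
\[
\frac{\sum_Qe^{S_Q^*}\int f_Q}{\sum_Qe^{S^*_Q}Z_Q}\gtrsim1 .
\]
Step 2 succeeds with probability at least $\pi_-/\pi_+$. By Lemma \ref{lem:coin} and \eqref{eq:Un}, Step 3 succeeds with probability
\[
(1+\eta)^{-N}e^{-S_Q(\theta)}\prod_{n=1}^Np_n(\theta)\ \ge\ e^{-3C_1}.
\]
It has bounded expected cost, since $N\eta=C_1$ and $S_{n,Q}(\theta)$ is recomputed only for the marked indices. Multiplying the three factors, a trial has sub-density $\pi\prod_np_n/\mathcal Z_N$ with $\mathcal Z_N=\pi_+(1+\eta)^N\mathcal Z'$.\qed

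\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Choose $\delta\in(0,1]$ with $(1+\delta)D/k\le\varepsilon$, and let $N\ge2$ be so large that $h\le h_0$. We check Assumption \ref{A4} for \eqref{eq:choice}. Its second part is Theorem \ref{thm:density}, because $h=T/N$.

For the first part, write $\ell_n=-(d/\beta)\log h-\log|\det c|+\log F_n$, where $F_n(\theta)$ is the expression in braces in \eqref{eq:q}, and let $\epsilon_n(\theta)$ be its argument. The derivatives of the first two terms are $O(\log N)$. Since the data are bounded, $|\epsilon_n|\lesssim N$. By Assumption \ref{A2} and $h^{1-1/\beta}\le1$,
\[
|\partial_\theta^\mu\epsilon_n|\lesssim(\log N)^{|\mu|}\br{\epsilon_n},\qquad|\mu|\le k .
\]
In the chain rule, each factor $\partial^\mu_\theta\epsilon_n$ comes with a spatial derivative of $\phi_\beta$ or $\chi^{lmr}_\beta$, which gains a factor $\br{\epsilon_n}^{-1}$ by Lemma \ref{lem:special}. So for any fixed $\delta'\in(0,1)$,
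\[
|\partial^\mu_\theta F_n|\lesssim(\log N)^{|\mu|}\br{\epsilon_n}^{\delta'-d-\beta},\qquad|\mu|\le k .
\]
On the other hand, $F_n\ge\phi_\beta(\epsilon_n)/2\gtrsim\br{\epsilon_n}^{-d-\beta}$ by \eqref{eq:t1}. A derivative of $\log F_n$ of order between $1$ and $k$ is a polynomial of degree at most $k$ in the ratios $\partial_\theta^\mu F_n/F_n$. It is therefore $O((\log N)^kN^{k\delta'})$, which is $O(N^\delta)$ for $\delta'=\delta/(2k)$. All these derivatives are evaluated in a bounded number of operations. Thus Assumption \ref{A4} holds, with $\Lambda$ independent of $N$ and of the data.

Proposition \ref{prop:sampler} now gives the first assertion. The trials are independent and have sub-density $\pi\Lex/\mathcal Z_N$, so the outputs are independent with law $\Pi_N^{\mathrm{ex}}(\cdot|X^N)$. The probability $P=\mathcal Z_N^{-1}\int\Lex\pi$ that a trial succeeds is bounded below. By Wald's identity the expected cost of a draw is $O(1/P)=O(1)$. Finally, the estimator in the third assertion has mean $\mathcal Z_NP$ and relative variance $1/P-1$.\qed

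\end{document}
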